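# Prioritized Sweeping Is PSPACE-Complete on Deterministic Acyclic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of prioritized sweeping, a standard planner in model-based reinforcement learning. Li and Littman (2008) proved that it converges and left its rate open. We show that, unless P = PSPACE, no efficiently computable quantity describes this rate, even on deterministic acyclic MDPs with two actions. For a table with $n$ entries, approximating the number of backups within a factor $2^{c\sqrt n}$ is PSPACE-hard. Deciding whether a given entry is ever backed up, or which action is returned, is PSPACE-complete. These results hold for the Bellman-error rule, for the textbook algorithm of Sutton and Barto, and, with four actions, for the original rule of Moore and Atkeson. The key is that a residual too small to be selected can store a value or block a signal.

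## 1. Introduction

This paper concerns the running time of *prioritized sweeping*, which solves a Markov decision process (MDP) by repeatedly updating the value that appears most out of date. As an example, consider an agent who learns that one road on its map has closed and another has opened. Some values are now too high, some are too low, and most are still correct. A priority queue directs the work to the places where the change matters. The method is due to Moore and Atkeson (1993) and Peng and Williams (1993). Sutton and Barto (2018, Sec. 8.4) present it for deterministic environments.

Two kinds of guarantee are available. The first is asymptotic convergence (Li and Littman, 2008). The second covers *local push* methods, which are prioritized sweeping for a linear system with nonnegative residuals. Their cost is polynomial and is controlled by an explicit local parameter of the instance (Andersen et al., 2007; Lofgren and Goel, 2013). It is natural to ask whether some parameter of an MDP similarly predicts the cost of prioritized sweeping.

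We give a negative answer on deterministic acyclic MDPs, a class that backward induction solves in linear time.

**Our contributions.**

- We prove that predicting the backups, the returned policy, or the stopping time of prioritized sweeping is PSPACE-complete under three standard priority rules. The hardness does not depend on tie-breaking.
- We show that the number of backups is PSPACE-hard to approximate within $2^{c\sqrt n}$. Unconditionally, the textbook algorithm can need $2^{\Omega(\sqrt n)}$ backups on a deterministic MDP.
- For the Bellman-error rule, we trace the hardness to mixing both signs in one queue. Treating the signs in two passes gives a polynomial, local bound on every MDP.

The proofs are in the appendix.

## 2. Related Work

**Prioritized planning.** Andre et al. (1997) and Wingate and Seppi (2005) use the Bellman error as the priority. Other variants were proposed by van Seijen and Sutton (2013) and Pham and Dam (2026). Li and Littman (2008) explicitly leave the convergence rate unaddressed, and we know of no published hardness result for these methods. Our two-pass bound adapts the push analysis of Lofgren and Goel (2013). Treating increases and decreases separately is familiar from dynamic shortest paths (Ramalingam and Reps, 1996).

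**Hardness of predicting an algorithm.** Disser and Skutella (2015) and Adler et al. (2014) showed that simplex pivot rules can solve hard problems during their execution. The closest result to ours is by Fearnley and Savani (2015), who proved that Dantzig's rule is PSPACE-complete using policy iteration on stochastic MDPs. We borrow their plan of a clock that drives a circuit. Our components are different: on deterministic MDPs, Dantzig's rule is strongly polynomial (Post and Ye, 2015). Johnson (1973) showed that Dijkstra's algorithm can take exponential time with negative weights, but that algorithm orders nodes by value and not by residual.

## 3. Preliminaries

This section defines the algorithm, the decision problems, and the networks used in the construction.

### 3.1 Notations and problem formulation

**Notations.** An MDP has discount $\gamma\in(0,1)$, horizon $H=1/(1-\gamma)$, and a terminal state of value $0$. The planner keeps a table $x\in\mathbb R^n$ indexed by states or by state-action pairs. If action $a$ at $s$ leads to $s'$, the respective Bellman operators are
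$$F(x)_s=\max_a\{r(s,a)+\gamma x_{s'}\},\qquad F(x)_{s,a}=r(s,a)+\gamma\max_{a'}x_{s',a'} .$$
Entry $v$ *reads* $u$ if $x_u$ occurs in $F(x)_v$. The *target* of $v$ is $F(x)_v$, and its *residual* is $R_v=F(x)_v-x_v$. A *backup* sets an entry to its target.

**Algorithm 1** Prioritized sweeping with tolerance $\epsilon$

1. Set $x=0$, and set $P_v=|R_v|$ for every $v$.
2. While $\max_vP_v>\epsilon$:
   - choose $u$ with the largest $P_u$;
   - set $\delta=R_u$, back up $u$, and set $P_u=0$;
   - for each $v$ that reads $u$, update $P_v$ as in Table 1.
3. Return the policy that is greedy for $x$.

**Table 1.** Priority rules on deterministic MDPs.

| Rule | Entries | New priority $P_v$ | Paper |
|---|---|---|---|
| 1 | states | $\lvert R_v\rvert$ | Andre et al. (1997) |
| 2 | state-action pairs | $\max\{P_v,\lvert R_v\rvert\}$ | Sutton and Barto (2018) |
| 3 | states | $\max\{P_v,\lvert\delta\rvert\}$ | Moore and Atkeson (1993) |

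**Problem formulation.** The input is a rational MDP and a tolerance. Arithmetic is exact, and ties go to the least index. We consider three problems.

- VISIT: is a given entry ever backed up?
- ACTION: does the returned policy take a given action at a given state?
- TIME: does the algorithm stop within $B$ backups, where $B$ is given in binary?

### 3.2 Networks

A *network* is a directed acyclic graph in which each node $v$ has a reward $r_v$, an initial value $x^0_v$, and a set $\mathrm{In}(v)$ of at most two inputs. The target of $v$ is
$$r_v+\gamma\max_{u\in \mathrm{In}(v)}x_u,\qquad\text{with }\max\emptyset=0 .$$
Rewards and initial values are $0$ unless stated otherwise. A network is *admissible* if every node in a two-element input set starts at $0$ and has only one reader.

**Lemma 3.1.** *An admissible network can be realized as the state table of a deterministic acyclic MDP, and as the state-action table of another. Both have at most two actions per state. The table $x-x^0$ of either MDP has the same residuals as the network at $x$.*

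We may therefore work with networks. Two questions remain.

1. How can a monotone system without cycles stay active for an exponential time?
2. How can it negate and remember bits, when its only nonlinearity is the maximum?

Sec. 4 answers both, and Sec. 5 derives the hardness results.

## 4. A Clock Built from Residuals

Sec. 4.1 presents the components, and Sec. 4.2 assembles the clock. Both use Rule 1; Appendix B treats the other rules.

A backup that raises a value never lowers another residual. Hence each switch between raising and lowering occurs at a priority no larger than the previous switch. We use this slowly falling priority as a measure of time. Fix positive integers $K$ and $T$, and put
$$H=1000(K+2),\quad \Delta=\frac1{4H},\quad \omega=1+\Delta,\quad \eta=\frac\Delta T,\quad \pi(t)=1-\eta t .$$
Then
$$\gamma=1-4\Delta,\qquad \gamma(1+3\Delta)<1-\Delta,\qquad \gamma^{10K+20}\ge0.99. \tag{1}$$
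A priority is *urgent* if it exceeds $1$, and *dormant* if it is at most $1-\Delta$. For an integer $0<t<T$, it is *due at tick $t$* if it equals $\pi(t)$. A tick consists of the backup of a due node and all urgent backups that follow. The tolerance is $0.9$ until the final rescaling.

### 4.1 Basic components

A *signal* is a node that alternates between $0$ (off) and a value above $1$ (on), with one backup per change. Its on-value is its *height*. Let $y$ be a signal of height $Y$.

- A **tap** on $y$ is a node with sole input $y$ and reward $r\le0$.
- A **relay** of $y$ is a tap followed by a node that reads the tap and a private node without inputs. Its height $\gamma^2Y+\gamma r$ must exceed $1$.
- To **feed** a value $\lambda\in(\gamma,\gamma^3Y]$ from $y$ to a node, we give that node a private relay of height $\lambda/\gamma$ as an input.
- A **merge** reads two signals of height at least $1.7$. They must have equal heights or never be on together.
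- A **switch** has an input $y$ with $Y\in[1.7,1.75]$, a control signal, and a *toll* $\rho\in[0,2\Delta]$, which is $0$ by default. Its first node $g_1$ reads a relay of $y$ with tap reward $-\rho$, and is fed $\omega$ from the control. Its output $g_2$ reads only $g_1$.
- A **latch** is a node with two inputs. One is a *set* signal of fixed height $Z\in[1.7,1.75]$. The other is a tap, with on-value $0.9/\gamma$, on an *enable* signal of height in $[2.5,2.6]$.

The tap of a relay or latch starts at $0$ with target $r$. A backup that moves it from $0$ to $r$ is called *idle*. It changes no other residual, because the tap's reader has a second, nonnegative input. There is at most one idle backup per tap. We ignore these backups, and the residuals that cause them, in what follows.

**Lemma 4.1** (Components). *Relays copy their input, and merges compute the OR of their inputs. Moreover:*

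1. *Suppose the control of a switch changes only while its input is off. If the control is off, the output copies the input with height $\gamma^4Y-\gamma^3\rho$. If the control is on, the output stays off.*
2. *Suppose every pulse of a latch's set signal lies strictly inside a pulse of its enable signal. In each enable pulse, the latch turns on at the first set pulse, if there is one, with height $\gamma Z$. It turns off with the enable signal.*

*All these changes are urgent, and the residuals left after them are dormant.*

The main component stores a whole pulse and emits it later. A **cell** is a path $a_1,\dots,a_6$, in which $a_{j+1}$ reads $a_j$ and $a_6$ is the output. For $h\in[2.5,2.6]$ and ticks $t<t'$, it has five feeds:

| Feed | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Node | $a_5$ | $a_4$ | $a_3$ | $a_1$ | $a_1$ |
| Value | $\omega$ | $\mu:=\gamma h-\pi(t)$ | $h$ | $2\omega$ | $\pi(t')$ |

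**Lemma 4.2** (Delayed pulse). *Let a cell start at zero. At ten increasing ticks before $t$, turn feeds $1,\dots,5$ on and then turn feeds $1,\dots,5$ off. The output stays off, and the cell reaches the* loaded *configuration*
$$(a_1,\dots,a_6)=(\pi(t'),\,2\gamma\omega,\,h,\,\mu,\,\omega,\,0). \tag{2}$$
*Between ticks, its only possible nondormant residuals are those of $a_4$, due at $t$, and $a_1$, due at $t'$. Both are present in (2). At tick $t$ the output turns on with height $\gamma^3h$. At tick $t'$ the whole cell returns to zero.*

### 4.2 The clock

Fix a depth $k\le K$ and a starting tick $\theta_0\ge 0$. For $0\le i\le k$ and $w\in\{0,1\}^i$, define
$$L_i=20(2^{k-i+1}-1),\qquad \theta(w)=\theta_0+\sum_{l=1}^i(15+w_lL_l). \tag{3}$$
We assume $\theta_0+L_0\le T$. The *slot* of $w$ is the open interval $(\theta(w),\theta(w)+L_i)$. Since $L_i=2L_{i+1}+20$, the slots of $w0$ and $w1$ are disjoint and lie between offsets $15$ and $L_i-5$ of the slot of $w$.

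The clock has *wires* $y_{i,1},\dots,y_{i,5}$ for $0\le i\le k$, and *bit signals* $c_{i,0},c_{i,1}$ for $1\le i\le k$. Its *schedule* prescribes the following pulses for every $w\in\{0,1\}^i$, and no others:

- $y_{i,j}$ turns on at $\theta(w)+1+j$ and off at $\theta(w)+6+j$;
- if $i\ge1$, then $c_{i,w_i}$ turns on at $\theta(w)+1$ and off at $\theta(w)+L_i-1$.

A cell is *attached to level $i$ with offsets $(o,o')$*, where $11<o<o'<L_i$, when its feed $j$ comes from $y_{i,j}$. In the slot of $w$, we want it loaded with $t=\theta(w)+o$ and $t'=\theta(w)+o'$. Feeds 2 and 5 must therefore depend on $w$, so each passes through a **converter**.

A converter is a relay of height $1.75$ followed by $i$ stages in series. Stage $l$ is the merge of two switches with a common input. Switch $b\in\{0,1\}$ is controlled by $c_{l,1-b}$, so only switch $w_l$ is open. The tolls, given in Appendix A.3, make the fed value equal to a constant plus or minus $\eta\theta(w)$.

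The wires $y_{0,j}$ are the outputs of five *root cells*. These have no feeds and start in configuration (2), with $h=2.6$ and the scheduled ticks. For $i<k$ and $b\in\{0,1\}$, put $d=15+bL_{i+1}$ and attach six cells to level $i$:

- one with offsets $(d+1,\;d+L_{i+1}-1)$, whose output is $c_{i+1,b}$;
- for each $j=1,\dots,5$, one with offsets $(d+1+j,\;d+6+j)$.

The wire $y_{i+1,j}$ is the merge of the two cells with index $j$.

**Theorem 4.3** (Clock). *Attach further cells, using each of the offsets $12,13,14,L_i-4,L_i-3,L_i-2$ at most once at level $i$. The resulting network is admissible and has $O(k^2)$ nodes. Under any tie-breaking, it follows the schedule. Every cell attached to level $i$ with offsets $(o,o')$ turns on at $\theta(w)+o$ and off at $\theta(w)+o'$, for each $w\in\{0,1\}^i$.*

*The same holds inside a larger network, provided that between ticks every other node is dormant or due after $\theta_0+L_0$.*

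**Remark 4.4.** A time stamp passed from level to level would shrink by a factor $\gamma$ on every edge. This distortion is far larger than $\eta$. The converters avoid it by recomputing the time from the clock's own bits.

## 5. The Complexity of Prioritized Sweeping

We first use the clock to evaluate quantified formulas. We then show how to avoid the slow behavior.

### 5.1 PSPACE-completeness

**Theorem 5.1.** *Fix any rule in Table 1. Consider deterministic acyclic MDPs with rewards in $[-1,1]$, horizon $H=O(\sqrt n)$, tolerance $\epsilon=0.3$, and at most two actions per state (four for Rule 3).*

1. *VISIT, ACTION and TIME are PSPACE-complete.*
2. *For some constant $c>0$, it is PSPACE-hard to approximate the number of backups within a factor $2^{c\sqrt n}$.*
3. *There is a family of such MDPs on which the algorithm performs $2^{\Omega(\sqrt n)}$ backups.*

*The hardness results and the lower bound hold for every tie-breaking rule.*

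The clock enumerates assignments in depth-first order. Switches test the clauses, and one latch per level combines the answers of two subtrees. If the formula is true, a final pulse erases a second, much longer clock before it starts.

**Remark 5.2.** Part 3 also holds for every smaller tolerance, since lowering $\epsilon$ only extends the run. The rewards have polynomial bit length, but priorities differ by exponentially small amounts. The theorem makes no claim about fixed-precision arithmetic or randomly perturbed instances.

### 5.2 Separating the signs

Consider the following variant of Rule 1, started at $x=0$. In a first pass, back up the entry with the largest residual while that residual exceeds $\epsilon$. In a second pass, back up the entry with the smallest residual while that residual is below $-\epsilon$. Let $U^+$ and $U^-$ be the unique solutions of $U^+=\max\{0,F(U^+)\}$ and $U^-=\min\{0,F(U^-)\}$.

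**Proposition 5.3** (Local bound). *On every discounted MDP, the two passes end with all residuals in $[-\epsilon,\epsilon]$. Entry $v$ is backed up at most*
$$4H\ln\Big(1+\frac{U^+_v-U^-_v}{H\epsilon}\Big)$$
*times. For rewards in $[-1,1]$, the total is at most $\min\{4nH\ln(1+2/\epsilon),\ 4\|U^+-U^-\|_1/\epsilon\}$.*

## 6. Conclusion

Prioritized sweeping can carry out any polynomial-space computation while solving a deterministic acyclic MDP. Its cost therefore has no efficiently computable estimate within $2^{c\sqrt n}$, unless P = PSPACE. It remains open whether deterministic MDPs can force $2^{\Omega(n)}$ backups, and whether the hardness survives random perturbation of the rewards.

# Appendix

Section A proves the results for Rule 1. Section B extends Thm. 5.1 to Rules 2 and 3. Section C analyzes the two-pass variant.

## A. Proofs

### A.1 From networks to MDPs: The proof of Lemma 3.1

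We apply reward shaping (Ng et al., 1999) and replace $r_v$ by the initial residual
$$r_v+\gamma\max_{u\in\mathrm{In}(v)}x_u^0-x_v^0 .$$
By admissibility, all inputs of $v$ have the same initial value. So the new network at $x-x^0$ has the residuals of the old one at $x$.

For the state table, make each node $v$ a state with one action leading to each of its inputs. Every action carries the new reward of $v$. A node without inputs has one action, which terminates.

For the state-action table, note that input sets are pairwise equal or disjoint. Take as states the distinct nonempty input sets, together with a singleton for each unread node. The actions of a state are its elements. Action $v$ carries the new reward of $v$ and leads to $\mathrm{In}(v)$, or terminates if that set is empty. A cycle of states would give a cycle of nodes, so this MDP is acyclic. ∎

### A.2 Components: The proofs of Lemmas 4.1 and 4.2

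**Relay and merge.** The tap of an off relay has value $0$ or $r$. When $y$ turns on, its target becomes $r+\gamma Y>1$. The tap and then the second node are therefore urgent. When $y$ turns off, the tap falls by $\gamma Y>1$, and the second node falls by its height. The target of a merge changes only when the OR of its inputs changes, and then by more than $1$.

**Switch.** With the control off, $g_1$ and $g_2$ follow the relay by urgent backups, which gives the stated height.

When the control turns on, $g_1$ rises to $\omega>1$. The residual of $g_2$ is then $\gamma\omega$, which is dormant by (1). An input pulse gives $g_1$ a residual of at most $1.75-\omega$, also dormant. When the control turns off, $g_1$ falls by $\omega$ and the residual of $g_2$ vanishes.

**Latch.** Its tap has reward below $-1$, so the tap's idle backup precedes the first tick. Afterwards the tap follows the enable signal urgently.

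Enabling gives the latch the dormant residual $0.9$. A set pulse raises the latch to $\gamma Z$. When the pulse ends, the residual is $0.9-\gamma Z\in(-0.9,0)$. Further set pulses only cancel this residual temporarily. When the enable signal turns off, the target is $0$, and a latch that is on falls urgently. This proves Lemma 4.1. ∎

**Cell.** The table lists the values after each tick and the residuals that the tick leaves behind. Earlier residuals persist throughout loading.

| Event | $(a_1,\dots,a_6)$ | New residual |
|---|---|---|
| 1 on | $(0,0,0,0,\omega,0)$ | $a_6$: $\gamma\omega$ |
| 2 on | $(0,0,0,\mu,\omega,0)$ | $a_5$: $\gamma\mu-\omega$ |
| 3 on | $(0,0,h,\mu,\omega,0)$ | $a_4$: $\pi(t)$ |
| 4 on | $(2\omega,2\gamma\omega,h,\mu,\omega,0)$ | none |
| 5 on, 1 off, 2 off | unchanged | none |
| 3 off | unchanged | $a_3$: $2\gamma^2\omega-h$ |
| 4 off | $(\pi(t'),2\gamma\omega,h,\mu,\omega,0)$ | $a_2$: $-\gamma(2\omega-\pi(t'))$ |
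| 5 off | unchanged | $a_1$: $-\pi(t')$ |

We have $\mu\in(1.49,1.61)$ and $1<2\omega-\pi(t')<1+3\Delta$. Hence every change of value in the table is urgent. The residuals of $a_3$ and $a_5$ have magnitude below $0.7$, and those of $a_2$ and $a_6$ are dormant by (1).

At tick $t$, node $a_4$ rises to $\gamma h$. Then $a_5$ rises by $\gamma^2h-\omega>1$, and $a_6$ rises to $\gamma^3h$. At tick $t'$, node $a_1$ falls to $0$. Each of $a_2,\dots,a_6$ exceeds $1$, so they fall urgently in turn. This proves Lemma 4.2. ∎

### A.3 The schedule: The proof of Thm. 4.3

**Heights.** Let $Y_i$ be the common height of the level-$i$ wires. Cells attached to level $i$ use $h=\gamma^3Y_i$. Then $Y_0=2.6\gamma^3$ and $Y_{i+1}=\gamma^7Y_i$. By (1), all these heights, all cell outputs, and all values of $h$ lie in $[2.5,2.6]$. In particular, feeds 1, 3 and 4 are feasible.

**Converters.** A stage whose open switch has toll $\rho$ maps height $Y$ to $\gamma^5Y-\gamma^4\rho$. A feed with tap reward $r$ from a signal of height $Y$ has value $\gamma^3Y+\gamma^2r$. So a toll $\rho$ at stage $l$ lowers the fed value by $\gamma^{5(i-l)+7}\rho$. Put
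$$\rho_l=\eta L_l\,\gamma^{-5(i-l)-7}.$$

- For feed 5, charge $\rho_l$ on switch $1$ and nothing on switch $0$. By (3), the fed value is a constant minus $\eta\theta(w)$.
- For feed 2, charge $\rho_l$ on switch $0$ and nothing on switch $1$. The fed value is a constant plus $\eta\theta(w)$.

The final tap belongs to the cell, and its reward sets the constant. We choose these rewards so that, for all $w$, the two fed values are
$$\pi(\theta(w)+o')\qquad\text{and}\qquad \gamma h-\pi(\theta(w)+o).$$
Since $\sum_{l\ge1}L_l\le L_0\le T$, we have $\sum_l\rho_l\le2\Delta$. Thus the inputs and outputs of all switches and stages have heights in $[1.73,1.75]$. Both fed values lie in $(\gamma,1.61)$, so both feeds are feasible.

Each level has $O(1)$ cells and two converters of size $O(k)$. Signals with several readers are read only by taps. Nodes with nonzero initial values lie on the root paths, which have no feeds. The network is therefore admissible and has $O(k^2)$ nodes.

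**Execution.** Call the prescribed on and off ticks of all cells *events*. The events are distinct. Indeed, a level-$i$ slot uses only offsets $1,\dots,14$ and $L_i-4,\dots,L_i-1$ for its own signals, and its subslots lie between offsets $15$ and $L_i-5$.

Suppose that all events before an event $t$ have occurred in order, and that no node is urgent. By Lemmas 4.1 and 4.2, every nondormant priority in the clock belongs to a cell and is due at one of that cell's future events.

The cell responsible for $t$ has been loaded. It is either a root cell, or its loading ended at $\theta(w)+11<t$. Since $\pi$ is decreasing, its node with priority $\pi(t)$ is selected next. By Lemma 4.2, its output changes as prescribed.

It remains to check that this change respects the hypotheses of the lemmas.

- If a bit signal changes, all wires are off. This is because the ten consecutive ticks $\theta(w)+2,\dots,\theta(w)+11$ contain only wire events. So every converter switch has its input off.
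- If $y_{i,j}$ changes in the slot of $w$, then for each $l\le i$ the signal $c_{l,b}$ is on exactly when $b=w_l$. The converters therefore deliver the values computed above.
- A wire change alters exactly one feed of each attached cell, in the order required by Lemma 4.2. These cells were at zero when the slot began, since $o'<L_i$. Their outputs stay off during loading, since $o>11$.

Thus the urgent backups end with the required configuration, in whichever order they are performed. Induction completes the proof. ∎

### A.4 The reduction: The proof of Thm. 5.1 for Rule 1

**Membership.** This argument applies to all three rules. Every table value is a discounted sum of rewards along a path of length at most $n$. So values and priorities have polynomial bit length.

Between two backups of an entry, some entry that it reads must change. In a topological order, the backup counts therefore satisfy $N_j\le1+\sum_{i<j}N_i$. The run has fewer than $2^n$ backups and can be simulated in polynomial space.

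**The formula.** It is PSPACE-complete to decide the truth of
$$\Phi=\forall w_1\exists w_2\cdots\forall w_{k-1}\exists w_k\ \varphi(w),$$
where $\varphi$ is a 3-CNF formula (Stockmeyer and Meyer, 1973). By repeating clauses, we may assume that their number $m$ is a power of two. Define
$$\mathrm{val}(w)=\varphi(w)\ \text{ if } |w|=k,\qquad \mathrm{val}(w)=\neg\big(\mathrm{val}(w0)\vee \mathrm{val}(w1)\big)\ \text{ if } |w|<k .$$
Two levels of this recursion apply the quantifiers $\forall\exists$. Hence the value of the empty word is $\Phi$.

Let $K=2k+m+K_0$, for a large absolute constant $K_0$. Build a first clock of depth $k$ starting at tick $0$; below, $L_i$ refers to this clock. Build a second clock of depth $K$ starting at tick $L_0$. Let $T$ be the sum of their lengths.

**Testing the clauses.** Attach a cell with offsets $(13,14)$ to level $k$ of the first clock, and relay its output to height $1.75$. For each clause, pass this signal through three switches in series. The switch for the literal "$w_l=b$" is controlled by $c_{l,b}$. The pulse gets through exactly when all three literals are false.

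Combine the $m$ outputs by a complete binary tree of merges, and call its root $z_{k+1}$. In the slot of $w\in\{0,1\}^k$, the signal $z_{k+1}$ pulses exactly when $\varphi(w)$ is false.

**Evaluating the quantifiers.** For each $i=0,\dots,k$, add:

- a cell $e_i$ attached to level $i$ with offsets $(12,L_i-2)$;
- a cell $q_i$ attached to level $i$ with offsets $(L_i-4,L_i-3)$;
- a latch $M_i$ with enable signal $e_i$ and set signal $z_{i+1}$;
- a switch with output $z_i$ and control $M_i$, whose input is $q_i$ relayed to height $1.75$.

Each $z_i$ has a fixed height. By (1), it lies in $[1.7,1.75]$, as do the heights in the clause test. Pulses of $z_{i+1}$ lie inside pulses of $e_i$ and precede the pulse of $q_i$. So $M_i$ changes only while $q_i$ is off. No bit signal changes during a clause test. Lemma 4.1 therefore applies to every component.

The added components are dormant between ticks, and the second clock is due after $L_0$. So Thm. 4.3 applies to the first clock.

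At level $k$, the signal $z_k$ pulses exactly when $M_k$ was not set, that is, when $\varphi(w)$ holds. At level $i<k$, the signal $z_i$ pulses exactly when $z_{i+1}$ pulsed in neither subslot. By induction, $z_i$ pulses in the slot of $w$ exactly when $\mathrm{val}(w)$ holds. In particular, $z_0$ pulses exactly when $\Phi$ is true.

**Recording the answer.** Add a tap $p$ on $z_0$ with reward $-1/2$, and a tap $p'$ on the first clock's wire $y_{0,1}$ with reward $-1/4$. Add an unread node with inputs $p$ and $p'$.

The initial residuals of these taps are below the tolerance. A pulse raises such a tap urgently and then lowers it urgently to its reward. Their reader follows by urgent backups. Hence $p'$ ends at $-1/4$. If $\Phi$ is true, $p$ ends at $-1/2$. Otherwise $p$ is never backed up and stays at $0$.

So $\Phi$ is true exactly when $p$ is backed up, and exactly when the greedy choice between $p$ and $p'$ is $p'$. This proves the hardness of VISIT and ACTION.

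**Erasing the second clock.** Add another tap $p^*$ on $z_0$ with reward $-1/2$. Make it the sole input of $a_1$ in each root cell of the second clock. The whole network is still admissible.

If $\Phi$ is false, $p^*$ stays at $0$. The second clock then runs as in Thm. 4.3 and causes at least $2^K$ backups.

If $\Phi$ is true, $p^*$ rises at tick $L_0-4$ to a value in $(1.19,1.25)$. The residual of each $a_1$ becomes smaller than $0.3$ in magnitude. At tick $L_0-3$, the tap falls to $-1/2$. By (2), the nodes $a_1,\dots,a_5$ then fall in turn to $a_j=-\gamma^j/2$, each by more than $1$. The output $a_6$ is left with a residual of magnitude below $1/2$, and the second clock never starts.

In this case there are $O(2^k)$ ticks, each with $O(n)$ backups. After the last tick, only idle backups remain. The total is $O(n2^k)$.

**Parameters.** We have $n=\Theta(K^2)$ and $k\le K/2$. So the run has $O(K^22^{K/2})$ backups if $\Phi$ is true, and at least $2^K$ if $\Phi$ is false. For large $K_0$, this proves the hardness of TIME with $B=2^K-1$. It also proves parts 2 and 3.

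All rewards are rationals with $O(K\log K)$ bits and are computable in polynomial time. After Lemma 3.1, they lie in $[-3,1]$. Dividing the rewards and the tolerance by $3$ leaves the sequence of backups unchanged and gives the stated ranges. ∎

## B. The Other Priority Rules

### B.1 Retained residuals: The proof of Thm. 5.1 for Rule 2

Use the same network with its state-action realization. A priority is now the largest residual magnitude of the node since its last backup.

In Appendix A, a nondormant residual never decreases in magnitude before its node is backed up, with one exception. Apart from that exception, the priorities of Rules 1 and 2 agree whenever either is nondormant.

The exception is $a_1$ in the second clock's root cells at tick $L_0-4$. Under Rule 2 it retains a priority due after $L_0$. It becomes urgent at the very next tick, so the retained priority has no effect. The run is therefore as described until the last tick.

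After that tick, retained dormant priorities can cause further backups. Only the following nodes can have nonzero residuals:

- taps awaiting an idle backup;
- $p$ and $p^*$ if they were never pulsed, in which case their priorities are below the tolerance;
- the outputs of erased root cells, whose backups only lower the targets of taps in relays that are off.

So there are $O(n)$ further backups, and none is a backup of $p$ or $p'$. ∎

### B.2 Propagated changes: The proof of Thm. 5.1 for Rule 3

Under Rule 3, a change larger than $1$ makes every reader urgent. A change of size $\pi(t)$ promotes the readers to priority $\pi(t)$, and a change of at most $0.9$ leaves dormant readers dormant.

We keep the architecture and replace feeds, switches, attached cells and latches. Since the table is indexed by states, a node may now have more actions, with separate rewards. Shaping still affects only the root paths.

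**Relays and merges.** These work as before. An idle backup may promote the second node of its relay. That node has a nonzero residual only when it is already urgent, so the promotion causes at most one backup without effect.

**Feeds.** To feed $\lambda$ from a signal of height $Y$, give the node an action with reward $\lambda-\gamma^3Y$ leading to a relay with tap reward $0$. Also give it a terminating action of reward $0$. The node is urgent whenever the signal changes, so every $\lambda\in(0,\gamma^3Y]$ is feasible. The fed value is still $\gamma^3Y$ plus a constant, so the converter tolls are unchanged.

A node *watches* another if it has an action of reward $-3$ leading to it. Such an action will never attain the maximum, but it transmits priorities.

**Switch.** Feed $0.9$ from the control in place of $\omega$. When the control changes, or the input changes while the control is on, $g_1$ moves by at most $0.9$. So $g_2$ stays dormant and off. With the control off, both nodes follow the input urgently.

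**Attached cell.** Let $h=\min\{1.8,\gamma^3Y_i\}$. The cell has five nodes.

- Node $u$ is fed $h/2$, $h$ and $h/2$ from wires 1, 3 and 4, respectively.
- Nodes $\tau$ and $\tau'$ are fed $\pi(t)$ and $\pi(t')$ through the converter of wire 5.
- Node $f$ reads $u$ and watches wire 2 and $\tau'$.
- The output reads $f$ and watches $\tau$.

Loading proceeds as follows.

| Event | Effect |
|---|---|
| 1 on | $u$ rises to $h/2$ |
| 2 on | $f$ is urgent and rises to $\gamma h/2$ |
| 3 on | $u$ rises to $h$ |
| 4 on | no change |
| 5 on | the output is due at $t$, and $f$ is due at $t'$ |
| 1 off | no change |
| 2 off | $f$ is urgent, rises to $\gamma h$, and has its priority reset |
| 3 off, 4 off | $u$ falls to $h/2$ and then to $0$ |
| 5 off | $f$ is again due at $t'$ |

Each change of $u$ or $f$ is at most $0.9$, so it triggers no further backup. At tick $t$ the output rises to $\gamma^2h$. At tick $t'$ the node $f$ falls by $\gamma h>1$, and the output follows urgently. This is the behavior required from Lemma 4.2.

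Now $Y_{i+1}=\gamma^3h$. By (1), all wires and cell outputs have height at least $1.78$, so they can still be relayed to height $1.75$.

**Latch.** The latch reads the node $f$ of its enable cell and watches the set signal. It stays dormant while $f$ rises. A set pulse makes it urgent and turns it on with height $\gamma^2h$. Later changes of the set signal leave its value unchanged. The final fall of $f$ turns it off.

**Root cells.** These remain in configuration (2), with initial priorities equal to their residual magnitudes. At tick $t$, node $a_4$ changes by $\pi(t)$ and passes this priority to $a_5$. Ignoring idle backups and their effects, $a_5$ is selected next. It changes by more than $1$, so $a_6$ follows. In the same way, $a_1$ passes $\pi(t')$ to $a_2$, and the path returns to zero.

During erasure, the rise of $p^*$ makes $a_1$ urgent. Its change is below $0.3$, so $a_2$ stays dormant. The fall of $p^*$ then causes urgent backups of $a_1,\dots,a_6$, which reset their priorities. The last change is below $1/2$, so the second clock never starts.

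Every component thus behaves as the arguments of Appendices A.3 and A.4 require. After the last tick, all priorities other than those from idle backups are at most $0.9$. No state has more than four actions, and all rewards lie in $[-3,1]$ before rescaling. The reduction follows as before. ∎

## C. Separating the Signs: The proof of Prop. 5.3

The operator $F$ is monotone and satisfies $F(x+\lambda\mathbf 1)\le F(x)+\gamma\lambda\mathbf 1$ for $\lambda\ge0$. The map $U\mapsto\max\{0,F(U)\}$ is a monotone contraction. So $U^+\le W$ whenever $W\ge0$ and $F(W)\le W$.

During the first pass, $0\le x\le U^+$ by induction. Let $\sigma>\epsilon$ be the largest residual, attained at $v$. The vector $W=x+H\sigma\mathbf 1$ satisfies
$$F(W)\le x+(1+\gamma H)\sigma\mathbf 1=W .$$
Hence $U_v^+-x_v\le H\sigma$, and the quantity $G_v=U_v^+-x_v+H\epsilon$ lies in $[H\epsilon,2H\sigma]$. The backup lowers $G_v$ by $\sigma$, which multiplies it by at most $1-1/(2H)$. So the first pass backs up $v$ at most $2H\ln(1+U_v^+/(H\epsilon))$ times.

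Let $x^1$ be the table after the first pass, and let $D$ solve $D=\min\{x^1,F(D)\}$. Since $U^-\le x^1$ and $U^-\le F(U^-)$, we have $U^-\le D$. The symmetric argument bounds the second pass, with initial gap $x^1-D\le U^+-U^-$. Adding the two bounds gives the count for each entry.

A backup in the second pass leaves its own residual nonpositive and raises no other residual. All residuals therefore end in $[-\epsilon,\epsilon]$. The bounds on the total follow from $\|U^\pm\|_\infty\le H$ and $\ln(1+z)\le z$. ∎
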